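\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ua}{U^{\mathrm{avg}}}
\newcommand{\Um}{U^{\max}}
\newcommand{\Ga}{G^{\mathrm{avg}}}
\newcommand{\Gm}{G^{\max}}

\title{The Exact Worst-Case Trade-off Between\\ Inequality and Efficiency in Traffic Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

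\begin{abstract}
Efficient routing makes some users travel longer than others between the same origin and destination. Tight bounds on this trade-off have been available for the ratio of the longest trip to the shortest. We determine the exact worst-case trade-off for every Lorenz-consistent inequality index that satisfies a concavity condition, including the Gini, Theil and Atkinson indices. Inequality is measured within each origin-destination pair and averaged over the pairs in proportion to their total travel time. Given a budget of $\kappa>1$ times the optimal total travel time, we construct a single traffic assignment that attains the best worst-case guarantee for all of these indices at once. The guarantee holds on every network. It is tight on two parallel edges, for every class of travel-time functions that contains the constants and in which $x\,t(x)$ is convex.

For the Gini coefficient, the trade-off stays bounded however steep the travel times are. With arbitrary continuous nondecreasing travel times, an averaged Gini coefficient of at most $g\in(0,1)$ costs at most a factor $1/g$, and this is tight. For polynomial travel times of unrestricted degree, $1/g$ is also the exact threshold for polynomial-time approximation unless $\mathrm{P}=\mathrm{NP}$. We further determine the exact trade-off for the most unequal pair when the planner controls only edge flows. For strictly increasing travel times, anonymous tolls enforce our assignment in every equilibrium.
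\end{abstract}

\section{Introduction}

A traffic authority that minimizes total travel time must send some users on slower routes than others who make the same trip. The user equilibrium (UE) has no such inequality, but its total travel time can be far above that of the system optimum (SO) \cite{RT}. Since the work of Jahn et al.~\cite{JMSS}, research on fair routing has looked for good assignments between these extremes.

Jalota et al.~\cite{JSTZP} proposed the interpolated traffic assignment problem (I-TAP), which minimizes a convex combination of the UE and SO objectives. They bounded the ratio between the longest and shortest trips of an origin-destination (O-D) pair, and proved that I-TAP is optimal on two-edge networks. They also studied the Gini coefficient of travel times numerically, and asked for theory that covers other notions of unfairness and larger networks.

The choice of notion matters. The ratio of extreme trips can be set by an arbitrarily small group of users, and any fixed bound on it can be arbitrarily expensive when travel times are steep. Indices such as those of Gini, Theil and Atkinson account for the whole population. However, they rank assignments differently from one another, and they depend on path flows in a non-convex way. One might therefore expect each index to need its own assignment and to have its own worst-case network. We show that one assignment and one network shape serve for all of them.

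\paragraph{Contributions.}
We study the least inequality that can be guaranteed when the total travel time may be $\kappa$ times optimal. Our main measure averages an index over the O-D pairs, weighted by their total travel time.

We first determine this trade-off exactly for every Lorenz-consistent index that satisfies a concavity condition (Definition~\ref{def:index}). The upper bound is attained by a single edge flow, chosen without reference to the index, and it holds for every decomposition of that flow into paths (Theorem~\ref{thm:upper}). Two parallel edges give a matching lower bound for every class of travel-time functions that contains the constants and in which $x\,t(x)$ is convex (Theorem~\ref{thm:lower}). Thus Roughgarden's theorem that the price of anarchy is independent of the network topology \cite{R03} extends to the whole trade-off curve, for all of these indices.

Next, we show that for several indices no assumption on steepness is needed. Every network with continuous nondecreasing travel times has a flow with
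\[
\text{total travel time}\le\kappa\cdot\text{optimum}
\qquad\text{and}\qquad
\text{averaged Gini coefficient}\le 1/\kappa ,
\]
and $1/\kappa$ cannot be improved (Corollary~\ref{cor:all}). No finite bound of this kind exists for the Theil index or the coefficient of variation. The Gini bound is also computationally optimal. For polynomial travel times of unrestricted degree, the cheapest flow with averaged Gini coefficient at most $g$ can be approximated within $1/g+\epsilon$ in polynomial time, and every constant factor below $1/g$ is NP-hard (Theorem~\ref{thm:approx}).

We then consider the most unequal O-D pair. When the planner controls only edge flows, as with tolls, the same assignment is again worst-case optimal, and we give the exact trade-off. When the planner also dictates individual routes, we determine the cost of a fixed tolerance only up to a constant factor: it is $\Theta(m/\log m)$ for polynomials of degree $m$ (Proposition~\ref{prop:pair}).

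Finally, we answer the questions of \cite{JSTZP} in the worst-case sense. I-TAP attains our optimal guarantees on every network whose travel times have the BPR form $b_e+a_ex^m$ with a common exponent (Theorem~\ref{thm:itap}). With mixed exponents it can miss them by an unbounded factor (Proposition~\ref{prop:mixed}).

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} defines the problem. Section~\ref{sec:method} presents the assignment and its analysis, Section~\ref{sec:pricing} treats pricing, and Section~\ref{sec:conclusion} lists open questions. The appendix contains two examples.

\section{Related Work}\label{sec:related}

The two ends of the trade-off are well understood. Roughgarden~\cite{R03} showed that two-edge networks are the worst case for the inefficiency of the UE. Correa et al.~\cite{CSS04} gave a short proof by variational inequalities, whose pattern we follow. The unfairness of the SO was bounded in \cite{R02,CSS07}. Su et al.~\cite{Su} recently introduced the ratio of mean to minimum travel time, found its worst-case value at the SO, and compared the optima under this constraint and under the ratio of extreme trips.

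Between the two ends, the closest results concern ratios of path lengths. Christodoulou et al.~\cite{CKS} found the price of stability of approximate equilibria using modified potentials, and showed that a two-edge network is tight. Related bounds for tolls or perturbations limited to a multiple of the travel time appear in \cite{BSS,FKL}. Basu et al.~\cite{Basu} applied these methods to fair flows and proved NP-hardness of exact optimization. Our formula recovers the bound of \cite{CKS} for the ratio of extreme trips, and we claim no novelty in that case. The new step is to track a second quantity, the position of the mean travel time within its allowed range. This quantity controls both the efficiency of the flow and its entire Lorenz curve.

Some other ingredients have precedents. I-TAP is the equilibrium of uniformly altruistic users, whose efficiency was bounded by Chen and Kempe~\cite{CK}. Raising the cost of an edge once its load passes a threshold is used in the coordination mechanisms of \cite{CMP}. The comparison of distributions by their Lorenz curves is classical \cite{Atk}. Gemici et al.~\cite{Gem} study the Gini coefficient in routing, but for the wealth of users after tolls. Our hardness result is in the spirit of \cite{R06}, where a worst-case efficiency bound is also an approximation threshold. To our knowledge, neither a tight trade-off nor an approximation threshold was known for the Gini coefficient of travel times.

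\section{Model and Problem Definition}\label{sec:model}

An instance consists of a directed graph $(V,E)$, a finite set $K$ of O-D pairs with demands $d_k>0$, and a travel-time function $t_e:\mathbb{R}_{\ge0}\to\mathbb{R}_{\ge0}$ for each edge. Unless stated otherwise, we assume only that each $t_e$ is continuous and nondecreasing. A path flow $\f$ divides each demand among the simple paths of its pair, and \emph{induces} the edge flow $x_e=\sum_{P\ni e}f_P$. The induced edge flows form a polytope $\X$. The travel time of a path is $t_P(\x)=\sum_{e\in P}t_e(x_e)$.

\subsection{Traffic Assignment}

The total travel time and the Beckmann potential are
\[
C(\x)=\sum_{e\in E}x_et_e(x_e),\qquad H(\x)=\sum_{e\in E}\int_0^{x_e}t_e(s)\,\mathrm{d}s .
\]
The minimizers of $H$ over $\X$ are the user equilibria \cite{BMW}. We fix a minimizer $\y$ of $C$. If $C(\y)=0$, then every user has travel time zero and there is no trade-off, so we assume $C(\y)>0$.

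\subsection{Fairness and Efficiency Metrics}

The \emph{inefficiency ratio} of an edge flow is $\rho(\x)=C(\x)/C(\y)$.

To measure inequality, we use two-valued distributions as benchmarks. For $r\in[0,1)$ and $\phi\in[0,1]$, let $D(r,\phi)$ take the value $r$ with probability $\phi$ and the value $1$ otherwise. Its mean is
\[
A(r,\phi)=1-(1-r)\phi .
\]

\begin{definition}[Inequality Index]\label{def:index}
An \emph{index} $I$ assigns a value in $[0,\infty]$ to each finitely supported nonnegative distribution, and assigns $0$ to constants. We write $I(r,\phi)$ for $I(D(r,\phi))$. The index is \emph{Lorenz-consistent} if, for distributions with positive means,
\[
\E\,\psi(T/\E T)\le\E\,\psi(T'/\E T')\ \text{ for all convex }\psi
\qquad\Longrightarrow\qquad I(T)\le I(T').
\]
It is \emph{concave} if $\phi\mapsto A(r,\phi)I(r,\phi)$ is finite and concave on $[0,1]$ for each $r\in(0,1)$.
\end{definition}

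Lorenz consistency says that the index ignores the unit of time and does not increase under equalizing transfers. Concavity holds if pooling two populations never gives a lower index than the travel-time-weighted average of their indices.

All indices in Table~\ref{tab:indices} are Lorenz-consistent. They are also concave, because each entry in the last column is nonnegative and concave on $(0,1)$, while $AI$ vanishes at both endpoints. The shortfall is an increasing function of the measure of \cite{Su}, and the envy ratio is, up to a shift, the envy-free measure of \cite{Basu,JSTZP}.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Index & $I(T)$ & $A(r,\phi)\,I(r,\phi)$ for $0<\phi<1$\\
\midrule
Gini & $\E|T-T'|/(2\E T)$ & $\phi(1-\phi)(1-r)$\\
Pietra & $\E|T-\E T|/(2\E T)$ & $\phi(1-\phi)(1-r)$\\
Atkinson, $0<p<1$ & $1-(\E T^p)^{1/p}/\E T$ & $A-(\phi r^p+1-\phi)^{1/p}$\\
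Shortfall & $1-\min T/\E T$ & $(1-\phi)(1-r)$\\
Theil & $\E[(T/\E T)\ln(T/\E T)]$ & $\phi r\ln r-A\ln A$\\
Coefficient of variation & $\sqrt{\operatorname{Var}T}/\E T$ & $(1-r)\sqrt{\phi(1-\phi)}$\\
Envy ratio & $\max T/\min T-1$ & $A\cdot(1/r-1)$\\
\bottomrule
\end{tabular}
\caption{Common inequality indices. Here $T'$ is an independent copy of $T$.}
\label{tab:indices}
\end{table}

Given a path flow $\f$ that induces $\x$, let $T_k$ be the travel time of a uniformly random user of pair $k$. We aggregate over the pairs in two ways:
\[
\Ua_I(\f)=\sum_{k\in K}\frac{d_k\,\E T_k}{C(\x)}\,I(T_k),
\qquad
\Um_I(\f)=\max_{k\in K}I(T_k).
\]
The two agree when there is a single pair. We use Lorenz consistency only through the following form of the Edmundson--Madansky inequality \cite{Mad}.

\begin{lemma}[Two Values Are Most Unequal]\label{lem:range}
Let $I$ be Lorenz-consistent and let $T'$ take exactly two values. If every value of $T/\E T$ lies in the closed interval between the two values of $T'/\E T'$, then $I(T)\le I(T')$.
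\end{lemma}

\begin{proof}
On that interval, a convex function $\psi$ lies below its chord. The chord is affine and agrees with $\psi$ at the endpoints. Both normalized variables have mean one, so $\E\,\psi(T/\E T)\le\E\,\psi(T'/\E T')$.
\end{proof}

\subsection{Toy Network Example}

A \emph{Pigou network} has two parallel edges, one of which has constant travel time. Take unit demand and travel times $x^m$ and $1$. The UE has total travel time $1$. The SO puts a fraction of about $(\ln m)/m$ on the constant edge, and has total travel time $\Theta((\ln m)/m)$.

In every flow some user has travel time $1$. So if all trips must be within a factor $\beta$ of each other, the total travel time is at least $1/\beta$, and the inefficiency ratio grows without bound as $m\to\infty$. The Gini coefficient behaves differently. In this network it is at most the share of total travel time spent on the constant edge. That share becomes small while the first edge is still much faster than the second.

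\subsection{The Inequality--Efficiency Frontier}

Fix a class $\LL$ of travel-time functions, not all identically zero. Our problem is to find, for each budget $\kappa>1$, the least inequality that can be guaranteed with $\rho(\x)\le\kappa$ on all instances with travel times in $\LL$. The answer depends on the class through the function
\begin{equation}\label{eq:sigma}
\sigma(r)=\sup\left\{\frac uz\left(1-r\,\frac{t(u)}{t(z)}\right):\ t\in\LL,\ 0\le u\le z,\ z>0,\ t(z)>0\right\},\qquad r\in[0,1].
\end{equation}
Taking $u=z$ shows that $1-r\le\sigma(r)\le1$. The value $\sigma(1)$ is the parameter of \cite{CSS04}, and $1/(1-\sigma(1))$ is the usual bound on the price of anarchy. For $0<r<1$, put
\[
B(r,\phi)=\frac{1-(1-r)\phi}{1-\sigma(r)\phi},
\]
with value $\infty$ if the denominator is zero. As a function of $\phi\in[0,1]$, it starts at $1$ and is either constant or strictly increasing.

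\begin{definition}[Frontiers]
With $(r,\phi)$ ranging over $(0,1)^2$ and $\sup\emptyset=0$, let
\[
\Ga_I(\kappa)=\sup\{I(r,\phi):B(r,\phi)>\kappa\},
\qquad
\Gm_I(\kappa)=\sup\{I(r,\phi):B(r,1)>\kappa\}.
\]
\end{definition}

\section{A Method for Lorenz-Consistent Indices}\label{sec:method}

We define the assignment in Section~\ref{sec:ttap}, prove that it attains both frontiers in Section~\ref{sec:upper}, and prove matching lower bounds in Section~\ref{sec:lower}. We then evaluate the frontiers, compare with I-TAP, and study computational complexity.

\subsection{Threshold-Interpolated Traffic Assignment}\label{sec:ttap}

Like I-TAP, our program interpolates between $H$ and an objective whose minimizers are system optimal. Our second objective charges an edge only for the load above its optimal load.

\begin{definition}[T-TAP]
For $r\in[0,1]$, the problem T-TAP$_r$ is to minimize over $\X$ the function
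\[
\Phi_r(\x)=rH(\x)+(1-r)\Psi(\x),
\qquad
\Psi(\x)=\sum_{e\in E}\int_{y_e}^{\max\{x_e,y_e\}}t_e(s)\,\mathrm{d}s .
\]
\end{definition}

Extend $t_e$ to negative arguments by the value $t_e(0)$. Then $\Phi_r$ is a finite convex function on $\mathbb{R}^E$, and its subgradients at $\x$ are the vectors $\cc$ with
\begin{equation}\label{eq:sub}
c_e=r\,t_e(x_e)\ \text{ if }x_e<y_e,\qquad
c_e\in[r\,t_e(x_e),\,t_e(x_e)]\ \text{ if }x_e=y_e,\qquad
c_e=t_e(x_e)\ \text{ if }x_e>y_e .
\end{equation}
Our rule is to return a UE if one meets the budget, and otherwise to choose $r$ so that the budget is spent exactly. The next lemma shows that this is possible.

\begin{lemma}[Meeting the Budget]\label{lem:budget}
Let $\kappa>1$. If every UE has inefficiency ratio above $\kappa$, then for some $r\in(0,1)$ there is a solution $\x$ of T-TAP$_r$ with $\rho(\x)=\kappa$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of pairs $(r,\x)\in[0,1]\times\X$ such that $\x$ solves T-TAP$_r$. It is compact, and its fiber over each $r$ is nonempty and convex. Hence $Z$ is connected. Indeed, a partition of $Z$ into two nonempty compact sets would split no fiber, and would project to such a partition of $[0,1]$.

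At $r=0$, a solution has $\Psi(\x)=\Psi(\y)=0$. Each edge then has $x_e\le y_e$ or $t_e(x_e)=0$, so $\rho(\x)=1$. At $r=1$, every solution is a UE and has $\rho(\x)>\kappa$. The continuous function $\rho$ therefore takes the value $\kappa$ on $Z$, necessarily with $0<r<1$.
\end{proof}

\subsection{Solution Efficiency and Fairness of T-TAP}\label{sec:upper}

The rule refers neither to an index nor to the class $\LL$. Our main theorem bounds all indices for the flow that it returns.

\begin{theorem}[Simultaneous Guarantee]\label{thm:upper}
Consider any instance with travel times in $\LL$ and any $\kappa>1$. The edge flow $\x$ returned by the rule above has $\rho(\x)\le\kappa$, and every path flow $\f$ that induces $\x$ satisfies
\begin{enumerate}
\item[(i)] $\Ua_I(\f)\le\Ga_I(\kappa)$ for every concave Lorenz-consistent index $I$;
\item[(ii)] $\Um_I(\f)\le\Gm_I(\kappa)$ for every Lorenz-consistent index $I$.
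\end{enumerate}
\end{theorem}

The proof uses three properties of a vector $\cc\in\mathbb{R}^E$:
\begin{align}
r\,t_e(x_e)\le c_e&\le t_e(x_e) &&\text{for all }e\in E,\tag{C1}\label{C1}\\
\cc\cdot\x&\le\cc\cdot\x' &&\text{for all }\x'\in\X,\tag{C2}\label{C2}\\
(1-r)\,y_e\bigl(c_e-r\,t_e(y_e)\bigr)&\le\sigma(r)\,x_e\bigl(c_e-r\,t_e(x_e)\bigr) &&\text{for all }e\in E.\tag{C3}\label{C3}
\end{align}

\begin{lemma}[Subgradients of T-TAP]\label{lem:sub}
For every $r\in[0,1]$ and $\x\in\X$, every subgradient $\cc$ of $\Phi_r$ at $\x$ satisfies \eqref{C1} and \eqref{C3}. This remains true if $\y$ is replaced throughout by any flow in $\X$.
\end{lemma}

\begin{proof}
Property \eqref{C1} is immediate from \eqref{eq:sub}. For \eqref{C3} there are three cases.

If $x_e<y_e$, the right side is zero, and the left side is at most zero because $t_e$ is nondecreasing. If $x_e=y_e$, the claim follows from $1-r\le\sigma(r)$ and \eqref{C1}. If $x_e>y_e$, then $c_e=t_e(x_e)$, and the claim is $1-r$ times the inequality
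\[
y_e\bigl(t_e(x_e)-r\,t_e(y_e)\bigr)\le\sigma(r)\,x_et_e(x_e).
\]
This holds by \eqref{eq:sigma} when $t_e(x_e)>0$, and both sides vanish otherwise.
\end{proof}

\begin{lemma}[Reduction to Two Values]\label{lem:cert}
Let $\x\in\X$ have $\rho(\x)=\kappa>1$, and suppose that \eqref{C1}--\eqref{C3} hold for some $r\in(0,1)$ and some $\cc$. Then every path flow inducing $\x$ satisfies (i) and (ii) of Theorem~\ref{thm:upper}.
\end{lemma}

\begin{proof}
We first locate the travel times. Let $\mu_k$ be the shortest-path distance of pair $k$ under the lengths $\cc$, and let $M=\sum_kd_k\mu_k$. Then $M$ is the minimum of $\cc\cdot\x'$ over $\X$, so \eqref{C2} gives $\cc\cdot\x=M$. Consequently, \emph{every} path flow $\f$ inducing $\x$ uses only $\cc$-shortest paths. By \eqref{C1},
\[
\mu_k\le T_k\le\mu_k/r .
\]
Pairs with $\mu_k=0$ contribute nothing to $C$, $\Ua_I$ or $\Um_I$, and we omit them. Some pair remains, since $C(\x)>0$.

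Define $\phi_k\in[0,1]$ by $\E T_k=(\mu_k/r)A(r,\phi_k)$. If $\phi_k\in\{0,1\}$, then $T_k$ is constant. Otherwise $T_k/\E T_k$ lies between $r/A(r,\phi_k)$ and $1/A(r,\phi_k)$, and Lemma~\ref{lem:range} applies. In both cases,
\begin{equation}\label{eq:pair}
I(T_k)\le I(r,\phi_k).
\end{equation}

We next bound the inefficiency in terms of the same numbers. Put $\phi=\sum_kd_k\mu_k\phi_k/M$. Since $A$ is affine in $\phi$,
\begin{equation}\label{eq:cost}
r\,C(\x)=M\,A(r,\phi).
\end{equation}
Summing \eqref{C3} over the edges and using $\cc\cdot\y\ge M$ gives
\[
(1-r)\bigl(M-r\,C(\y)\bigr)\le\sigma(r)\bigl(M-r\,C(\x)\bigr)=\sigma(r)\,M(1-r)\phi ,
\]
that is,
\begin{equation}\label{eq:opt}
r\,C(\y)\ge M\bigl(1-\sigma(r)\phi\bigr).
\end{equation}
By \eqref{eq:cost} and \eqref{eq:opt}, $B(r,\phi)\ge\rho(\x)=\kappa>1$. Hence $\phi>0$ and $B(r,\cdot)$ is strictly increasing.

If $\phi=1$, then every $\phi_k$ equals $1$, every $T_k$ is constant, and we are done. Otherwise $B(r,\phi')>\kappa$ for all $\phi'\in(\phi,1]$. Taking $\phi'=1$ and using \eqref{eq:pair} proves (ii). For (i), concavity and \eqref{eq:cost} give
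\[
\Ua_I(\f)\le\frac{\sum_kd_k\mu_k\,A(r,\phi_k)\,I(r,\phi_k)}{M\,A(r,\phi)}\le I(r,\phi).
\]
A finite concave function is continuous in the interior of its domain. Therefore $I(r,\phi)=\lim_{\phi'\downarrow\phi}I(r,\phi')\le\Ga_I(\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\x$ is a UE, then \eqref{C2} holds with $c_e=t_e(x_e)$. Every path flow inducing $\x$ then uses only fastest paths, and all indices vanish.

Otherwise, by Lemma~\ref{lem:budget}, $\x$ minimizes $\Phi_r$ over $\X$ for some $r\in(0,1)$, and $\rho(\x)=\kappa$. The optimality condition for convex minimization provides a subgradient that satisfies \eqref{C2}. By Lemma~\ref{lem:sub} it also satisfies \eqref{C1} and \eqref{C3}, so Lemma~\ref{lem:cert} applies.
\end{proof}

\begin{remark}
With a single O-D pair, no averaging takes place. Concavity can then be replaced in (i) by continuity of $I(r,\cdot)$ on $(0,1)$.
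\end{remark}

\subsection{Optimality of T-TAP}\label{sec:lower}

We now show that neither guarantee can be improved by any method, even one designed for a particular index.

\begin{theorem}[Matching Lower Bounds]\label{thm:lower}
Suppose that $\LL$ contains all nonnegative constants and that $x\,t(x)$ is convex for each $t\in\LL$. Let $I$ be Lorenz-consistent, $\kappa>1$ and $g\ge0$.
\begin{enumerate}
\item[(i)] If $g<\Ga_I(\kappa)$, there is a single-pair Pigou network with travel times in $\LL$ in which every flow with $\rho\le\kappa$ has $\Ua_I>g$.
\item[(ii)] If $g<\Gm_I(\kappa)$, there is a three-edge, two-pair network with travel times in $\LL$ in which every edge flow with $\rho\le\kappa$ is induced by some path flow with $\Um_I>g$.
\end{enumerate}
Thus, with suprema over all instances with travel times in $\LL$, and with $I$ concave in the first identity,
\[
\sup\ \inf_{\f:\ \rho\le\kappa}\Ua_I(\f)=\Ga_I(\kappa),
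\qquad
\sup\ \inf_{\x:\ \rho\le\kappa}\ \sup_{\f\text{ inducing }\x}\Um_I(\f)=\Gm_I(\kappa).
\]
\end{theorem}

\begin{proof}
(i) Choose $(r,\phi)\in(0,1)^2$ with $I(r,\phi)>g$ and $B(r,\phi)>\kappa$, and write $A=A(r,\phi)$. By \eqref{eq:sigma}, there are $t\in\LL$ and $u\le z$ such that $s=\frac uz\bigl(1-r\frac{t(u)}{t(z)}\bigr)$ satisfies $\kappa(1-s\phi)<A$.

Take the Pigou network with demand $d=z/\phi$, travel time $t$ on the first edge, and constant travel time $b=t(z)/r$ on the second. With load $w$ on the first edge, the total travel time is the convex function
\[
F(w)=bd-w\bigl(b-t(w)\bigr).
\]
We have $F(z)=bdA$ and $F(u)=bd(1-s\phi)$. In particular $F(u)<F(z)$, so $u<z$, and convexity gives $F(w)\ge F(z)$ for all $w\ge z$.

Now let $w$ describe a flow with $\rho\le\kappa$. Then $F(w)\le\kappa F(u)<F(z)<F(0)$, and hence $0<w<z$. Up to the factor $b$, its travel times have distribution $D(r',\phi')$, where $r'=t(w)/b\le r$ and $0<\phi'=w/d<\phi$. The mean $A'=F(w)/(bd)$ of this distribution is less than $A$. Moreover,
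\[
rA'-r'A=(r-r')(1-\phi)+r(1-r')(\phi-\phi')\ge0 .
\]
Therefore $r'/A'\le r/A$ and $1/A<1/A'$. Lemma~\ref{lem:range} gives $I(r',\phi')\ge I(r,\phi)>g$.

(ii) Choose $(r,\phi)\in(0,1)^2$ with $I(r,\phi)>g$ and $B(r,1)>\kappa$. Choose $t,u,z$ and $s$ as above, now with $\kappa(1-s)<r$. Use the same two edges with total demand $d=z$. Then $F(0)=bz$ and $F(z)=bzr$ both exceed $\kappa F(u)=\kappa bz(1-s)$. By continuity, there is $\eta\in(0,z/2)$ such that every flow with $\rho\le\kappa$ puts at least $\eta$ on each edge.

Move $\eta$ units of the demand to a new origin, joined to the old origin by an edge with zero travel time. This leaves $F$ unchanged. Given an edge flow with $\rho\le\kappa$, let $r'=t(w)/b\le r$ and $\phi'=(1-r)\phi/(1-r')\in(0,1)$. Send a fraction $\phi'$ of the new pair over the first edge and the rest over the second. The old pair can supply the remaining load on both edges. Since $A(r',\phi')=A(r,\phi)$ and $r'\le r$, Lemma~\ref{lem:range} shows that the index of the new pair is $I(r',\phi')\ge I(r,\phi)>g$.

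The two identities follow by combining these bounds with Theorem~\ref{thm:upper}.
\end{proof}

The second identity is the relevant one when tolls are the only instrument. With identical users, every path flow that induces an equilibrium edge flow is itself an equilibrium, so tolls cannot select among them.

A planner who also dictates routes may do better than $\Gm_I$. We do not determine that planner's exact frontier, but we do find the order of growth of its cost. The proof is in Appendix~\ref{app:pair}.

\begin{proposition}[Cost of Constraining Every Pair]\label{prop:pair}
Fix a Lorenz-consistent index $I$ and $g\ge0$ such that $I(r_0,\phi_0)>g$ for some $(r_0,\phi_0)\in(0,1)^2$. For all large $m$, there is a two-pair network with polynomial travel times of degree at most $m$ and nonnegative coefficients in which every path flow with $\Um_I\le g$ has $\rho=\Omega(m/\log m)$.
\end{proposition}

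The UE gives a matching upper bound of $O(m/\log m)$ \cite{R03}.

\subsection{Explicit Frontiers}

We first evaluate the averaged frontier without any restriction on the travel times.

\begin{corollary}[Arbitrary Travel Times]\label{cor:all}
Over all instances with continuous nondecreasing travel times, the least value of $\Ua_I$ that can be guaranteed with $\rho\le\kappa$, for $\kappa>1$, is exactly $1/\kappa$ for the Gini, Pietra, Atkinson and shortfall indices. It is infinite for the Theil index, the coefficient of variation and the envy ratio.
\end{corollary}

\begin{proof}
The monomials of all degrees already give $\sigma\equiv1$. We may therefore apply Theorem~\ref{thm:upper} to the unrestricted class, and Theorem~\ref{thm:lower} to the polynomials with nonnegative coefficients, with the same frontier.

For $\sigma\equiv1$ we have $B(r,\phi)=1/S$, where $S=(1-\phi)/A(r,\phi)$ is the slow group's share of the total travel time. So $\Ga_I(\kappa)$ is the supremum of $I(r,\phi)$ subject to $S<1/\kappa$. The Gini and Pietra indices equal $S\phi(1-r)$. The shortfall equals $S(1-r)$, and the Atkinson index is at most the shortfall. All four are thus at most $S$.

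Now fix $S\in(0,1/\kappa)$ and let $r\to0$. Then $1-\phi=\Theta(r)$, $A\to0$ and $r/A\to1-S$. Also $(\phi r^p+1-\phi)^{1/p}/r\to1$ for $0<p<1$. Hence all four indices tend to $S$. In the same limit, the Theil index $S\ln(1/A)+(1-S)\ln(r/A)$, the coefficient of variation $S(1-r)\sqrt{\phi/(1-\phi)}$ and the envy ratio $1/r-1$ all diverge.
\end{proof}

\begin{remark}[Unused Routes]\label{rem:gap}
The bound $1/\kappa$ holds even if users compare their trips with routes that nobody takes. Let $L(\x)=\sum_kd_k\min_Pt_P(\x)$, where $P$ ranges over all paths of pair $k$. At a UE we have $C(\x)=L(\x)$. Otherwise \eqref{C1} gives $M\le L(\x)$, and \eqref{eq:cost} and \eqref{eq:opt} give
\[
C(\x)-L(\x)\le M(1-r)(1-\phi)/r\le(1-r)\,C(\y)\le C(\x)/\kappa .
\]
\end{remark}

For polynomials of degree at most $m\ge1$ with nonnegative coefficients, we have $t(qz)\ge q^mt(z)$ for $q\in[0,1]$, with equality for $x^m$. The function \eqref{eq:sigma} is therefore
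\begin{equation}\label{eq:sigmam}
\sigma_m(r)=\max_{0\le q\le1}q(1-rq^m)=
\begin{cases}
\dfrac{m}{m+1}\bigl((m+1)r\bigr)^{-1/m}, & r\ge\frac1{m+1},\\[6pt]
1-r, & r\le\frac1{m+1}.
\end{cases}
\end{equation}
The budget needed to guarantee $\Ua_I\le g$ is the larger of $1$ and $\sup\{B(r,\phi):I(r,\phi)>g\}$. For $\Um_I$ in every decomposition, replace $B(r,\phi)$ by $B(r,1)$. Table~\ref{tab:bpr} evaluates these formulas for the Gini coefficient and the customary exponent $m=4$.

\begin{table}[h]
\centering\small
\begin{tabular}{lccccc}
\toprule
Gini tolerance $g$ & $0$ & $0.05$ & $0.10$ & $0.20$ & $\ge0.382$\\
\midrule
Averaged over pairs & $2.15$ & $1.49$ & $1.31$ & $1.12$ & $1$\\
Every pair, every decomposition & $2.15$ & $1.87$ & $1.64$ & $1.29$ & $1$\\
\bottomrule
\end{tabular}
\caption{Worst-case inefficiency ratio for polynomials of degree four, rounded to two decimals.}
\label{tab:bpr}
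\end{table}

\subsection{Worst-Case Optimality of I-TAP}

The program I-TAP$_\alpha$ of \cite{JSTZP} minimizes $\alpha C+(1-\alpha)H$ over $\X$. For BPR travel times it can replace T-TAP, and one convex program finds the right parameter.

\begin{theorem}[I-TAP for a Common Exponent]\label{thm:itap}
Suppose that $t_e(x)=b_e+a_ex^m$ on every edge, with $a_e,b_e\ge0$ and a common integer $m\ge1$. Let $\kappa>1$, and let $\x$ minimize $H$ over $\X$ subject to $C(\x)\le\kappa\,C(\y)$. Then $\x$ solves I-TAP$_\alpha$ for some $\alpha\in[0,1)$, and it satisfies the conclusions of Theorem~\ref{thm:upper} with $\sigma=\sigma_m$. These guarantees are the best possible for this class, in the sense of Theorem~\ref{thm:lower}.
\end{theorem}

\begin{proof}
The flow $\y$ satisfies the budget constraint strictly, so the constraint has a Lagrange multiplier $\nu\ge0$. Then $\x$ solves I-TAP$_\alpha$ with $\alpha=\nu/(1+\nu)$. If $\nu=0$, then $\x$ is a UE and all indices vanish.

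Otherwise $\rho(\x)=\kappa$. Put $r=1/(1+\alpha m)\in(\frac1{m+1},1)$ and $c_e=rb_e+a_ex_e^m$. Property \eqref{C1} is clear. Property \eqref{C2} holds because $\cc$ is $r$ times the gradient of the I-TAP objective. Property \eqref{C3} is $(1-r)a_e$ times the inequality
\[
y_e\,(x_e^m-r\,y_e^m)\le\sigma_m(r)\,x_e^{m+1}.
\]
This is clear when $x_e=0$. When $x_e>0$, it holds because $r>\frac1{m+1}$, so the maximum of $q(1-rq^m)$ over all $q\ge0$ is attained in $[0,1]$. Lemma~\ref{lem:cert} now applies.

The class contains the constants and $x^m$, so Theorem~\ref{thm:lower} applies to it with $\sigma=\sigma_m$.
\end{proof}

The common exponent cannot be dropped. The following is proved in Appendix~\ref{app:mixed}.

\begin{proposition}[I-TAP for Mixed Exponents]\label{prop:mixed}
Fix $g\in(0,\frac12)$. There are networks of three parallel edges with polynomial travel times in which every I-TAP solution with Gini coefficient at most $g$ has an arbitrarily large inefficiency ratio.
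\end{proposition}

On those networks, T-TAP achieves Gini coefficient at most $g$ with $\rho\le1/g$.

\subsection{Computational Tractability}

The \emph{Gini-fair system optimum} problem is to minimize $C$ subject to $\Ua_{\mathrm{Gini}}(\f)\le g$. Corollary~\ref{cor:all} compares with the unconstrained optimum. An algorithm might hope for a better ratio against the constrained optimum, which can be larger. We show that this is NP-hard.

\begin{theorem}[Approximation Threshold]\label{thm:approx}
Fix $g\in(0,1)$. Consider instances whose travel times are polynomials of unrestricted degree, given as lists of nonnegative rational coefficients.
\begin{enumerate}
\item[(i)] For each fixed $\epsilon>0$, the Gini-fair system optimum can be approximated within $1/g+\epsilon$ in polynomial time, with the fairness constraint satisfied exactly.
\item[(ii)] For each fixed $\kappa\in[1,1/g)$, it is NP-hard to approximate within $\kappa$, even on acyclic networks.
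\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
We may assume that some pair has no path with identically zero travel time. In every flow, some edge with a nonzero polynomial then carries at least $\min_kd_k/|E|$. Hence there is a number $\Lambda\ge2$ with polynomially many bits such that $C\ge1/\Lambda$ on $\X$. We enlarge $\Lambda$ so that it also bounds $|E|$, the total demand, and all $t_e$ and $t_e'$ at loads up to the total demand. The notation $O^*(\cdot)$ hides a factor $\Lambda^{O(1)}$.

The functions $C$ and $\Phi_r$ are convex and nondecreasing. Using the edge formulation and removing cycles, we can minimize them within an additive error $\delta\le1$ in time polynomial in the input size and $\log(1/\delta)$. In this proof, $\y$ denotes a computed flow with $C(\y)\le(1+\epsilon)\min_\X C$, and $\Phi_r$ is defined from it.

\emph{Approximate solutions.} With $L$ as in Remark~\ref{rem:gap}, we claim that $\Phi_r(\x)\le\min_\X\Phi_r+\delta$ implies
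\begin{align}
r\bigl(C(\x)-L(\x)-(1-r)C(\y)\bigr)&\le O^*(\sqrt\delta),\label{eq:a}\\
C(\x)-C(\y)&\le O^*(\sqrt{r+\delta}).\label{eq:b}
\end{align}

For \eqref{eq:a}, let $\z\in\X$ route all users on paths that are fastest under $\x$. Put $\x'=r\z+(1-r)\y$ and $\tilde\x=\x+\sqrt\delta\,(\x'-\x)$, and let $\cc$ be a subgradient of $\Phi_r$ at $\tilde\x$. Then
\[
\cc\cdot(\x-\tilde\x)\le\Phi_r(\x)-\Phi_r(\tilde\x)\le\delta ,
\]
and so $\cc\cdot(\tilde\x-\x')\le\sqrt\delta$. Lemma~\ref{lem:sub} gives \eqref{C1} and \eqref{C3} at $\tilde\x$, where we may take $\sigma=1$. Summing \eqref{C3} gives the first inequality in
\[
r\,C(\tilde\x)-r(1-r)C(\y)\le\cc\cdot\tilde\x-(1-r)\,\cc\cdot\y\le r\,\cc\cdot\z+\sqrt\delta\le r\sum_ez_et_e(\tilde x_e)+\sqrt\delta .
\]
Replacing $\tilde\x$ by $\x$ changes the two ends by $O^*(\sqrt\delta)$, which proves \eqref{eq:a}.

For \eqref{eq:b}, note that $\Psi\le H\le C$. Hence $\Psi(\x)\le\Phi_r(\x)\le\Phi_r(\y)+\delta\le r\,C(\y)+\delta$. On an edge with $x_e>y_e$,
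\[
(x_e-y_e)\,t_e(y_e)\le\Psi(\x),\qquad
\bigl(t_e(x_e)-t_e(y_e)\bigr)^2\le\int_{y_e}^{x_e}2\,t_e(s)\,t_e'(s)\,\mathrm{d}s\le2\Lambda\Psi(\x).
\]
The cost of such an edge thus exceeds its cost under $\y$ by $O^*(\sqrt{r+\delta})$ at most. The other edges cost no more than under $\y$. This proves \eqref{eq:b}.

\emph{The algorithm.} The Gini coefficient equals $1-\E\min\{T,T'\}/\E T$, which is at most the shortfall. So $\Ua_{\mathrm{Gini}}\le1-L(\x)/C(\x)$, and it suffices to achieve $C(\x)-L(\x)\le g\,C(\x)$.

Let $\kappa=(1+\epsilon)/g$ and $\delta=\Lambda^{-j}$, where $j$ is a sufficiently large constant. Solve T-TAP$_1$ within $\delta$. If the result costs at most $\kappa\,C(\y)$, return it. It is feasible by \eqref{eq:a} with $r=1$.

Otherwise bisect on $r$, starting with the solution $\y$ at $r=0$. Maintain $r_-<r_+$ with $\delta$-approximate solutions $\x_-$ and $\x_+$ such that $C(\x_-)\le\kappa\,C(\y)<C(\x_+)$, until $r_+-r_-\le\delta$. By convexity, every point between $\x_-$ and $\x_+$ solves T-TAP$_{r_+}$ within $O^*(\delta)$. A second bisection finds such a point $\x$ with
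\[
\kappa\,C(\y)\le C(\x)\le(1+\epsilon)\kappa\,C(\y).
\]
Since $\kappa>1$, inequality \eqref{eq:b} forces $r_+\ge\Lambda^{-O(1)}$, with an exponent independent of $j$. For large $j$, inequality \eqref{eq:a} then gives
\[
C(\x)-L(\x)\le(1+\epsilon)\,C(\y)\le g\,C(\x).
\]
The cost is at most $(1+\epsilon)^3/g$ times the unconstrained optimum. Rescaling $\epsilon$ completes the proof.
\end{proof}

For part (ii) we use the gap established by Dinur et al.~\cite{DGKR} in the proof of their main theorem. Fix $N\ge3$ and $\delta>0$. Given a hypergraph with hyperedges of size at most $N$ and positive rational vertex weights $w_v$ summing to one, it is NP-hard to distinguish these cases:
\begin{itemize}
\item \textsc{Yes}: some set of weight at most $\frac1{N-1}+\delta$ meets every hyperedge.
\item \textsc{No}: every set that contains no hyperedge has weight at most $\delta$.
\end{itemize}

\begin{proof}[Proof of (ii)]
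Let $N$ be a large constant, $\delta=1/N^2$ and $W=\frac1{N-1}+2\delta$. Let $n$ be the number of incidences between vertices and hyperedges. Put $\eta=\delta/n$, and choose $m=O(\log n)$ with $\eta(1+\delta)^m>\kappa W$.

For each vertex $v$, create an O-D pair with unit demand and two routes. One is a direct edge with constant travel time $w_v$. The other, the \emph{line} of $v$, starts with an edge of zero travel time. It continues with one edge $e_{v,h}$ of travel time $\eta x^m$ for each hyperedge $h\ni v$. The routes of different vertices are disjoint.

For each hyperedge $h$, create a pair with unit demand, a new origin and a new destination. For each $v\in h$, add edges of zero travel time from this origin to the tail of $e_{v,h}$, and from the head of $e_{v,h}$ to this destination. The network is acyclic and no path leads from one line to another. Hence the routes of $h$ correspond exactly to the edges $e_{v,h}$ with $v\in h$.

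In the \textsc{Yes} case, the vertices of the covering set take their direct edges and all other vertices take their lines. Each hyperedge uses its edge on the line of one covering vertex. Every line edge has load at most one, so the total travel time is at most $\frac1{N-1}+\delta+\eta n=W$. Every pair uses a single path, so the flow has no inequality.

In the \textsc{No} case, consider any flow with $C(\x)\le\kappa W$. By the choice of $m$, each $e_{v,h}$ has load less than $1+\delta$. Let $\theta_v$ be the flow on the direct edge of $v$. Then pair $h$ sends at most $\theta_v+\delta$ over $e_{v,h}$, so some $v\in h$ has $\theta_v\ge1/N-\delta$. The vertices that violate this inequality therefore contain no hyperedge, and those that satisfy it have weight at least $1-\delta$.

Let $\ell_v$ be the travel time of the line of $v$, and let $C_v=\theta_vw_v+(1-\theta_v)\ell_v$ be the total travel time of pair $v$. Then
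\[
C_v\cdot\mathrm{Gini}(T_v)=\theta_v(1-\theta_v)\,|w_v-\ell_v|=\theta_v\,|w_v-C_v| .
\]
Sum over the vertices with $\theta_v\ge1/N-\delta$ and use $\sum_vC_v\le\kappa W$. This gives
\[
\Ua_{\mathrm{Gini}}(\f)\ge\frac{(1/N-\delta)(1-\delta-\kappa W)}{\kappa W}.
\]
The right side tends to $1/\kappa>g$ as $N\to\infty$. For large $N$, the constrained optimum is therefore at most $W$ in the \textsc{Yes} case, while every feasible flow costs more than $\kappa W$ in the \textsc{No} case.
\end{proof}

\section{Pricing to Implement Flows}\label{sec:pricing}

The guarantees of Theorem~\ref{thm:upper} hold for every decomposition of the edge flow. It is therefore enough for tolls to enforce that edge flow, and no route recommendations are needed.

Suppose that the users form finitely many classes $j$, each with an O-D pair and a value of time $v_j>0$. Under tolls $\tau$, a user of class $j$ minimizes $v_jt_P+\sum_{e\in P}\tau_e$. The distribution $T_k$ pools all classes of pair $k$. The proof below uses the linear program of Fleischer et al.~\cite{FJM}, as was done for I-TAP in \cite{JSTZP}.

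\begin{corollary}[Fairness in Every Equilibrium]
Suppose that all travel times are strictly increasing, and let $\x$ be the edge flow of Theorem~\ref{thm:upper} or Theorem~\ref{thm:itap}. There are nonnegative tolls, common to all classes, under which an equilibrium exists and every equilibrium induces $\x$. In particular, every equilibrium satisfies the conclusions of Theorem~\ref{thm:upper}.
\end{corollary}

\begin{proof}
In each case there are $r\in(0,1]$ and $\cc$ satisfying \eqref{C1} and \eqref{C2}, with $r=1$ for a UE. Strict monotonicity gives $c_e>0$ whenever $x_e>0$. By \eqref{C2}, the only flow $\x'\in\X$ with $\x'\le\x$ is therefore $\x$ itself.

Minimize $\sum_{j,P}v_j\,t_P(\x)\,f^j_P$ over class flows that meet the demands and put at most $x_e$ on each edge $e$. This linear program is feasible, and its optimal solutions induce $\x$. Let $\tau\ge0$ be optimal dual multipliers of the edge constraints. By complementary slackness, each class uses only paths that minimize $v_jt_P(\x)+\sum_{e\in P}\tau_e$. We thus have an equilibrium that induces $\x$.

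The equilibria under $\tau$ are the minimizers of the convex function
\[
H(\x')+\sum_{j,P}\frac{f^j_P}{v_j}\sum_{e\in P}\tau_e ,
\]
where $\x'$ is the induced edge flow. Since $H$ is strictly convex, all of them induce the same edge flow.
\end{proof}

If all users have the same value of time $v$, then \eqref{C2} shows that one can take $\tau_e=v\,(c_e/r-t_e(x_e))$. For T-TAP, this charges nothing on edges that carry less than their optimal load.

\section{Conclusion and Future Work}\label{sec:conclusion}

For concave Lorenz-consistent indices, averaged over O-D pairs by travel time, a planner who wants the best worst-case guarantee needs to choose only an efficiency budget. One edge flow then serves every index, and under the assumptions of Theorem~\ref{thm:lower} two parallel edges are the worst case. For the Gini coefficient with polynomials of unrestricted degree, the worst-case cost and the approximation threshold both equal $1/g$.

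Three questions remain open. The first is the exact frontier for the most unequal pair when the planner dictates routes, for which Proposition~\ref{prop:pair} gives only the order of growth. The second is the approximation threshold for a single pair or a fixed degree, since our reduction uses many pairs and degree $O(\log n)$. The third is the exact frontier when pairs are weighted by demand instead of travel time, where the averaging step in Lemma~\ref{lem:cert} no longer applies.

\appendix

\section{Proof of Proposition~\ref{prop:pair}}\label{app:pair}

Let $A=A(r_0,\phi_0)\in(r_0,1)$ and $N=Am/(8\ln m)$, with $m$ large enough that $N\ge2$. The network has vertices $o,v,w$. The pair $(o,w)$ has demand $1$ and the pair $(o,v)$ has demand $N-1$. The travel times are
\[
t_{ov}(x)=\left(\frac{x}{N-A/8}\right)^m,\qquad t_{vw}(x)=0,\qquad t_{ow}(x)=1+\left(\frac{4x}{A}\right)^m .
\]
Let $\theta$ be the flow on $(o,w)$, so that $(o,v)$ carries $N-\theta$. At $\theta=A/4$, the travel time of $(o,v)$ is at most $\exp(-Am/(8N))=1/m$. Hence $C(\y)\le N/m+A/2\le1$.

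Now take any flow with $\Um_I\le g$. If $\theta>A/2$, its total travel time is at least $A\,2^{m-1}$. If $\theta<A/8$, then $(o,v)$ has travel time at least $1$, and the total is at least $N-1$.

In the remaining case $A/8\le\theta\le A/2$, suppose that $(o,v)$ has travel time at most $r_0/8$. Up to scale, the travel times of the pair $(o,w)$ then have distribution $D(r',1-\theta)$ with $r'\le r_0/8$. Its mean $A'=\theta+(1-\theta)r'$ lies in $[A/8,A]$. Thus $r'/A'\le r_0/A$ and $1/A'\ge1/A$. By Lemma~\ref{lem:range}, the index of this pair is at least $I(r_0,\phi_0)>g$, a contradiction. So the total travel time is at least $(N-1)r_0/8$.

In all three cases, $\rho=\Omega(m/\log m)$. \qed

\section{Proof of Proposition~\ref{prop:mixed}}\label{app:mixed}

Take demand $2$ and three parallel edges with travel times $x^m$, $x^{m^2}$ and $1$. The solution of I-TAP$_\alpha$ is unique, and it makes $t_e+\alpha x_et_e'$ equal to $1$ on all three edges. The first two edges therefore have travel times
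\[
t_1=\frac1{1+\alpha m},\qquad t_2=\frac1{1+\alpha m^2}.
\]
Their loads are $t_1^{1/m}$ and $t_2^{1/m^2}$, both of which are $1-O((\log m)/m)$ uniformly in $\alpha\in[0,1]$. Taking $\alpha=1$ shows that $C(\y)=O((\log m)/m)$.

Suppose that $\alpha\ge1/m$. Then $t_2/t_1\le2/m$, and so $t_2/\E T=O(1/m)$. The users of the second edge are the fastest, and they form a fraction $p=\frac12-o(1)$ of the population. Counting only the pairs of users with exactly one member in this group gives
\[
\mathrm{Gini}(T)\ge p\,(1-t_2/\E T)=\tfrac12-o(1).
\]
For large $m$ this exceeds $g$. A solution with Gini coefficient at most $g$ must therefore have $\alpha<1/m$. Then $t_1>\frac12$, the total travel time is at least $\frac12-o(1)$, and $\rho=\Omega(m/\log m)$. \qed

\end{document}
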